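# Observable diameter and norm of concentrated random vectors, with an application to random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random vector whose linear observations have tails $e^{-t^q}$ lies within $O(\eta^{1/q})$ of its mean, where $\eta$ is the norm degree of the ambient space. We study what becomes of this bound when all Lipschitz observations concentrate. For $q\le 2$, the optimal exponent is $\min(1,1/q)$, and it is already attained in dimension $O(\eta^4)$. In particular, some $d$-dimensional normed spaces carry a law that is more concentrated than every Gaussian law, by a factor of order $d^{1/8}$. For the spectral norm, on the contrary, tails play no role. If the convex observations of a $p\times n$ random matrix $X$ that are $1$-Lipschitz for this norm have variance at most $1$, then $\mathbb E\|X-\mathbb EX\|\le C\sqrt{p+n}$. No independence or functional inequality is assumed. When the concentration is Euclidean, the Gaussian bound holds for every norm, up to a sharp logarithmic factor.

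## Introduction

A product of concentrated random vectors concentrates at a rate governed by the norms of its factors. Louart and Couillet [LC] turn this principle into a general theorem, and they estimate those norms with a parameter $\eta$ called the *norm degree*. Roughly, $e^\eta$ linear forms suffice to compute the norm. Write, as they do, $Z\propto\mathcal E_q(\sigma)$ when every $1$-Lipschitz observation $f(Z)$ satisfies
$$\forall t>0:\quad \mathbb P\big(|f(Z)-\mathbb Ef(Z)|\ge t\big)\le Ce^{-c(t/\sigma)^q}.$$
Their estimate reads
$$Z\propto\mathcal E_q(\sigma)\quad\Longrightarrow\quad \mathbb E\|Z-\mathbb EZ\|\le O(\sigma\eta^{1/q}).\tag{1}$$
For the spectral norm of an $n\times n$ matrix, it gives $\sqrt n$ when $q=2$, but only $n$ when $q=1$.

The proof of (1) is a union bound over linear observations. If nothing else concentrates, the loss is real. For independent standard Gaussian vectors $g,g'\in\mathbb R^n$, the matrix $gg'^T$ has subexponential linear observations and a norm of order $n$. The product theorem, however, assumes the concentration of *all* Lipschitz observations. This raises a question:

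> Under that stronger hypothesis, does the size of $Z$ really depend on the tail exponent $q$, or does the observable diameter $\sigma$ alone give the Gaussian value $\sigma\sqrt\eta$?

The answer depends on the norm. Our upper bounds assume only that convex $1$-Lipschitz observations have variance at most $\sigma^2$.

| Norm used for the concentration | Norm to be bounded | Bound, up to a constant |
|---|---|---|
| any norm of degree $\eta$ in dimension $d$ | the same | $\sigma\min\{\eta,(\eta d)^{1/4}\}$ (Theorem 2.1) |
| spectral norm on $\mathcal M_{p,n}$ | the same | $\sigma\sqrt{p+n}$ (Theorem 4.1) |
| Euclidean norm on $\mathbb R^d$ | any smaller norm, of degree $\eta\le d$ | $\sigma\sqrt{\eta\log(ed/\eta)}$ (Theorem 5.1) |

The last two lines are sharp. They suggest that $\sigma\sqrt\eta$ might always be correct up to a power of $\log d$. So does the classical example of independent exponential entries in $\ell_\infty^d$, where $\eta$ is of order $\log d$. Theorem 3.1 disproves this. It provides a vector $Z\propto\mathcal E_1(1)$ at distance of order $\eta$ from its mean, in dimension at most $\eta^4$.

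The closest earlier results rely on stronger hypotheses. Under a Poincaré inequality with constant $\sigma^2$ for the Frobenius norm, Aoun, Banna and Youssef [ABY] and Huang and Tropp [HT, Theorem 2.7] obtain $\sigma\sqrt{p+n}\,\log(p+n)$ for the spectral norm. Theorem 4.1 dispenses with the logarithm, the functional inequality and the Frobenius norm. For isotropic log-concave vectors, comparisons with Gaussian norms were studied by Eldan and Lehec [EL], and the conclusion of Theorem 5.1 is contained in [RH]. Our hypothesis allows discrete laws and laws with no third moment.

In metric language, we are estimating the quadratic average distortion of a normed space into the real line, a variant of the notion of Rabinovich [Ra]. Naor [Na] studies the analogous question with a Hilbert space as target.

All our upper bounds come from one idea. When a vector $y$ is large, a suitable *random* convex Lipschitz function takes visibly different values at $y$ and $-y$, and the variance hypothesis forbids this for a typical $y$.

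We first set up this argument **(I)** and apply it in a general normed space **(II)**. We then construct the counterexample **(III)**. The last two sections treat the spectral norm, with its consequences for products **(IV)**, and Euclidean concentration **(V)**. Two technical lemmas are proved in the appendix.

## 1. Basics and notations

All spaces are real and finite-dimensional. Random vectors are square integrable and not deterministic. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm. On the space $\mathcal M_{p,n}$ of $p\times n$ matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The vector $G$ is standard Gaussian and independent of everything else.

**Definition 1.1 (Convex observable diameter).** Given a random vector $Z$ of a normed space $(E,\|\cdot\|)$, we set
$$\sigma(Z)^2=\sup\{\operatorname{Var}f(Z)\ :\ f:E\to\mathbb R\text{ convex and $1$-Lipschitz}\}.$$

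Without convexity, this supremum is the spread constant of [ABS]. If $Z\propto\mathcal E_q(\sigma)$ for some fixed $q>0$, integrating the tail gives $\sigma(Z)\le O(\sigma)$.

**Definition 1.2 (Norm degree).** Given $\eta\ge1$, a norm or semi-norm has *degree at most $\eta$* if there is a set $H$ of at most $e^\eta$ linear forms such that
$$\forall z:\quad \max_{h\in H}h(z)\le\|z\|\le2\max_{h\in H}h(z).$$

This is the form in which the norm degree enters the proof of (1). Standard nets give, up to constants, the values listed in [LC]. These are $\log d$ for $\ell^d_\infty$, $p+n$ for the spectral norm, and at most $d$ for any norm in dimension $d$.

From now on, $\sigma=\sigma(Z)$ and $Y=Z-Z'$, where $Z'$ is an independent copy of $Z$. By Jensen's inequality, $\mathbb E\|Z-\mathbb EZ\|\le\mathbb E\|Y\|$ for every semi-norm, so it is enough to bound $Y$. The same symmetrization is used in [HT].

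**Lemma 1.3.** *For every convex $L$-Lipschitz function $f$,*
$$\operatorname{Var}f(Y)\le2L^2\sigma^2\qquad\text{and}\qquad\mathbb E\big[(f(Y)-f(-Y))^2\big]\le8L^2\sigma^2.$$

*Proof.* The function $f(z-z')$ is convex and $L$-Lipschitz in each variable, so the first bound is the Efron–Stein inequality. The second follows because $f(Y)$ and $f(-Y)$ have the same law. ∎

When $E=\mathbb R^d$, with any norm, we write $P_t\varphi(y)=\mathbb E\varphi(y+tG)$.

**Lemma 1.4 (Gaussian shifts).** *If $\varphi$ is convex, even and $1$-Lipschitz for the norm of $E=\mathbb R^d$, then for all $t>0$,*
$$\mathbb E|\nabla P_t\varphi(Y)|^2\le 2\sigma^2/t^2.$$

*Proof.* Let
$$F(y,g)=\varphi(y+tg)-\varphi(-y+tg)=\varphi(y+tg)-\varphi(y-tg).$$
Gaussian integration by parts gives $\mathbb E[F(y,G)G]=2t\nabla P_t\varphi(y)$. By Bessel's inequality, $4t^2|\nabla P_t\varphi(y)|^2\le\mathbb E[F(y,G)^2]$. On the other hand, Lemma 1.3 gives $\mathbb E[F(Y,g)^2]\le8\sigma^2$ for each $g$. ∎

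We will also use the fact that a mean and a median differ by at most one standard deviation.

## 2. Control of the norm in a general normed space

**Theorem 2.1.** *In a normed space of dimension $d$ and degree at most $\eta$, every random vector satisfies*
$$\mathbb E\|Z-\mathbb EZ\|\le C\,\sigma(Z)\,\min\{\eta,\ (\eta d)^{1/4}\}.$$

*Proof of the first bound.* We shift the linear forms at random, in the spirit of [MPX]. Let $(\xi_h)_{h\in H}$ be independent Gumbel variables, with distribution function $\exp(-e^{-x})$. Their density is bounded by $1/e$. Recall that for real numbers $a_h$, the variable $\max_h(a_h+\xi_h)$ is a translated Gumbel variable. The maximum is attained at $h$ with probability proportional to $e^{a_h}$.

Set $\tau=12\sigma$, and consider the convex $1$-Lipschitz function
$$f_\xi(y)=\max_{h\in H}\big(h(y)+\tau\xi_h\big).$$
Fix $y$ with $\|y\|\ge2\tau(\eta+3)$, and let
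$$H_\pm=\{h\in H:\pm h(y)>0\},\qquad M_\pm=\max_{h\in H_\pm}\big(\pm h(y)+\tau\xi_h\big).$$
The weights $e^{h(y)/\tau}$ of the forms outside $H_+$ add up to at most $e^\eta$, while some weight is at least $e^{\eta+3}$. Hence $\mathbb P(f_\xi(y)\ne M_+)\le e^{-3}$. In the same way, $\mathbb P(f_\xi(-y)\ne M_-)\le e^{-3}$.

The sets $H_+$ and $H_-$ are disjoint, so $M_+$ and $M_-$ are independent and $\mathbb P(|M_+-M_-|\le\tau/2)\le1/e$. Since $1-e^{-1}-2e^{-3}>1/2$, we obtain
$$\mathbb E_\xi\big[(f_\xi(y)-f_\xi(-y))^2\big]\ge\tau^2/8 .$$
Integrating in $y$ and applying Lemma 1.3 gives
$$\mathbb P\big(\|Y\|\ge2\tau(\eta+3)\big)\le64\sigma^2/\tau^2<1/2.$$
This bounds the median of $\|Y\|$, and therefore $\mathbb E\|Y\|\le24\sigma(\eta+3)+\sqrt2\sigma$.

*Proof of the second bound.* A convex $1$-Lipschitz function $f$ on a subspace extends to $E$, with the same properties, by $z\mapsto\inf_x(f(x)+\|z-x\|)$. We may thus center $Z$ and replace $E$ by the span of its support. We then choose coordinates in which $\mathbb E[YY^T]=I_d$.

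For $h\in H$, we have $\operatorname{Var}h(G)=\operatorname{Var}h(Y)\le2\sigma^2$. The Gaussian maximal inequality gives $\mathbb E\|G\|\le4\sigma\sqrt\eta$. The function $\psi=P_t\|\cdot\|$ is convex and dominates the norm. By Lemma 1.4 and the Cauchy–Schwarz inequality,
$$\mathbb E\|Y\|\le\mathbb E\psi(Y)\le\psi(0)+\mathbb E\big[Y^T\nabla\psi(Y)\big]\le4t\sigma\sqrt\eta+\frac{\sigma\sqrt{2d}}t .$$
It remains to take $t=(d/\eta)^{1/4}$. ∎

Tails heavier than exponential therefore cost nothing more in (1). We now show that the difference between exponential and Gaussian tails does matter.

## 3. A concentration that no Gaussian vector achieves

**Theorem 3.1.** *There is an absolute constant $r_0$ with the following property. For all integers $r\ge r_0$ and $b\ge1$, there exist a normed space $E$, of dimension at most $br^4$ and degree at most $br$, and a random vector $Z\in E$ such that*
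$$\|Z\|\le r\sqrt b,\qquad\mathbb E\|Z-\mathbb EZ\|\ge\tfrac14r\sqrt b,$$
*and, for every $1$-Lipschitz function $f$, convex or not,*
$$\forall t>0:\quad\mathbb P\big(|f(Z)-\mathbb Ef(Z)|\ge t\big)\le2e^{-c\min(t^2,\ t\sqrt b)}.\tag{2}$$

The construction imitates $2^r$ independent squared Gaussian variables by quadratic forms in only $r^2$ Gaussian variables. It needs a family of almost orthogonal directions, which is built in Appendix A.

**Lemma 3.2.** *Let $n=r^2$ and $N=2^r$. For $r$ large enough, there exist $u_1,\dots,u_N\in\mathbb R^n$ such that $|u_i|\le4$, $\ \mathbb P(\max_i(u_i^TG)^2\ge r)\ge\frac12$, and*
$$\forall a\in\mathbb R^N:\quad\Big|\sum_ia_iu_i\Big|^2\le32\Big(|a|^2+\frac{\|a\|_1^2}r\Big).\tag{3}$$

The Gaussian Poincaré inequality would lose a factor $r$ in the variance. As in the theory of superconcentration [Ch], we use an exact formula instead. The operator
$$U_sh(x)=\mathbb Eh(\sqrt s\,x+\sqrt{1-s}\,G)$$
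multiplies Hermite polynomials of degree $k$ by $s^{k/2}$. Expanding a Lipschitz function $F$ in these polynomials gives
$$\operatorname{Var}F(G)=\int_0^1\mathbb E|U_s\nabla F(G)|^2\,ds.\tag{4}$$
The next lemma shows that this integral absorbs a linear factor.

**Lemma 3.3.** *If $\gamma(x)=u^Tx$ and $h$ is bounded and measurable, then*
$$\int_0^1\mathbb E\big[U_s(\gamma h)(G)^2\big]ds\le4|u|^2\,\mathbb E[h(G)^2].$$

*Proof.* We may assume $u=e_1$. Let $h_\alpha$ be the coefficients of $h$ in the orthonormal Hermite basis. By the three-term recurrence, the coefficient of index $\alpha$ of $x_1h$ is $\sqrt{\alpha_1}\,h_{\alpha-e_1}+\sqrt{\alpha_1+1}\,h_{\alpha+e_1}$. The integral therefore equals
$$\sum_\alpha\frac{\big(\sqrt{\alpha_1}\,h_{\alpha-e_1}+\sqrt{\alpha_1+1}\,h_{\alpha+e_1}\big)^2}{1+\alpha_1+\dots+\alpha_n}\le4\sum_\alpha h_\alpha^2 .\qquad∎$$

*Proof of Theorem 3.1.* **One block.** Set $\gamma_i(x)=u_i^Tx$ and
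$$T(x)=(\gamma_i(x)^2)_{i\le N},\qquad\theta(x)=\min\Big(1,\frac r{\|T(x)\|_\infty}\Big),\qquad V=\theta T,\qquad Z_0=V(G).$$
The vector $Z_0$ belongs to the subspace
$$E_0=\{(u_i^TAu_i)_{i\le N}:A\in\mathcal M_{n,n}\}\subset\ell_\infty^N,$$
whose dimension is at most $r^4$. We have $\|Z_0\|_\infty\le r$, with equality with probability at least $1/2$. Moreover $\|\mathbb EZ_0\|_\infty\le\max_i|u_i|^2\le16$. Thus $\mathbb E\|Z_0-\mathbb EZ_0\|_\infty\ge r/4$ when $r\ge64$.

**A Poincaré inequality for the dual norm.** We claim that, for an absolute constant $C_0$ and all $f\in\mathcal C^1(\mathbb R^N)$,
$$\operatorname{Var}f(Z_0)\le C_0\,\mathbb E\|\nabla f(Z_0)\|_1^2 .\tag{5}$$
The function $F=f\circ V$ is locally Lipschitz. Almost everywhere, $\nabla F=2\sum_ih_i\gamma_iu_i$, where
$$h=\begin{cases}\nabla f(V)&\text{if }\|T\|_\infty<r,\\[4pt]\theta\Big(\nabla f(V)-\dfrac{\langle\nabla f(V),T\rangle}{\|T\|_\infty}\,e_j\Big)&\text{if }\|T\|_\infty>r,\end{cases}$$
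and $j$ is the first index maximizing $\gamma_j^2$. In both cases $\|h\|_1\le2\theta\|\nabla f(V)\|_1$. Since $\theta\le1$ and $\theta^2\max_i\gamma_i^2\le r$, it follows that
$$|h|^2\le4\|\nabla f(V)\|_1^2,\qquad\Big(\sum_i|h_i\gamma_i|\Big)^2\le4r\|\nabla f(V)\|_1^2 .\tag{6}$$
As $V$ is bounded, so are $h$ and $\nabla F$. Inserting (3) in (4) gives
$$\operatorname{Var}F(G)\le128\int_0^1\bigg(\sum_i\mathbb E\big[U_s(h_i\gamma_i)^2\big]+\frac1r\,\mathbb E\Big[\Big(U_s\sum_i|h_i\gamma_i|\Big)^2\Big]\bigg)ds,$$
where all functions are evaluated at $G$. By Lemma 3.3, the first term integrates to at most $64\,\mathbb E|h|^2$. In the second term, $U_s$ is a contraction of $L^2$. The bounds (6) now yield (5).

**Exponential moments.** We use the iteration of Aida and Stroock [AS]. Let $f$ be $\mathcal C^1$ and $1$-Lipschitz on $\ell_\infty^N$, so that $\|\nabla f\|_1\le1$. Set $\Lambda(\lambda)=\mathbb Ee^{\lambda(f(Z_0)-\mathbb Ef(Z_0))}$. Applying (5) to $e^{\lambda f/2}$ gives
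$$(1-C_0\lambda^2/4)\,\Lambda(\lambda)\le\Lambda(\lambda/2)^2.$$
When $C_0\lambda^2\le2$, this implies $\Lambda(\lambda)\le e^{C_0\lambda^2/2}\Lambda(\lambda/2)^2$. Since $\Lambda(\lambda/2^k)^{2^k}\to1$, iteration gives
$$\Lambda(\lambda)\le e^{C_0\lambda^2}\qquad\text{whenever }C_0\lambda^2\le2.\tag{7}$$
By extension and mollification, (7) holds for every $1$-Lipschitz function on $E_0$.

**Several blocks.** Endow $E=E_0^b$ with the norm $\sum_j\|z_j\|_\infty$. It is a maximum of $(2N)^b\le e^{br}$ linear forms. Let $Z=b^{-1/2}(Z_1,\dots,Z_b)$, where the $Z_j$ are independent copies of $Z_0$. The two estimates on the norm of $Z$ follow from those on $Z_0$.

A $1$-Lipschitz observation $f(Z)$ is $b^{-1/2}$-Lipschitz in each $Z_j$. Applying (7) conditionally to its $b$ martingale increments gives
$$\mathbb Ee^{\lambda(f(Z)-\mathbb Ef(Z))}\le e^{C_0\lambda^2}\qquad\text{whenever }C_0\lambda^2\le2b.$$
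Markov's inequality then gives (2). ∎

**Corollary 3.4 (Optimal exponent).** *For $0<q\le2$, the best exponent of $\eta$ in (1) is $\min(1,1/q)$. More precisely, let $1\le q\le2$ and $\eta\ge r_0$. Then some space of degree at most $\eta$ and dimension at most $C\eta^{6/q-2}$ carries a vector $Z\propto\mathcal E_q(1)$ with $\mathbb E\|Z-\mathbb EZ\|\ge c\,\eta^{1/q}$.*

*Proof.* Take $r=\max(r_0,\lfloor\eta^{2/q-1}\rfloor)$ and $b=\lfloor\eta/r\rfloor$. Then $br^4\le C\eta^{6/q-2}$. The quantities $\sqrt b$ and $r\sqrt b$ are of order $\eta^{1-1/q}$ and $\eta^{1/q}$ respectively.

The probability in (2) vanishes for $t>2r\sqrt b$. For $1\le t\le2r\sqrt b$, we have $t^{q-1}\le C\sqrt b$, so that $\min(t^2,t\sqrt b)\ge ct^q$. The range $t<1$ is trivial. Hence $Z\propto\mathcal E_q(1)$.

For $q<1$, the example built for $q=1$ is still admissible, and Theorem 2.1 gives the matching upper bound. ∎

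**Remark 3.5 (Comparison with Gaussian vectors).** Take $b=1$. Every Gaussian vector $\Gamma\in E$ satisfies $\mathbb E\|\Gamma-\mathbb E\Gamma\|/\sigma(\Gamma)\le2\sqrt{2r}$. For $Z$, the same ratio is at least $cr$. The gain is at least $c\sqrt r\ge c(\dim E)^{1/8}$.

**Remark 3.6 (Intermediate dimensions).** For $1\le\eta\le d$, let $D(\eta,d)$ be the supremum of $\mathbb E\|Z-\mathbb EZ\|/\sigma(Z)$ over all spaces of degree at most $\eta$ and dimension at most $d$. Then
$$c\min\{\eta,\ \sqrt\eta\,(d/\eta)^{1/6}\}\le D(\eta,d)\le C\min\{\eta,\ \sqrt\eta\,(d/\eta)^{1/4}\}.$$
The upper bound is Theorem 2.1. For the lower bound, take $r=\lfloor\min(\eta,(d/\eta)^{1/3})\rfloor$ and $b=\lfloor\eta/r\rfloor$ in Theorem 3.1. If $r<r_0$, use instead a standard Gaussian vector of $\ell_1^{\lfloor\eta\rfloor}$. The two bounds match when $d\le O(\eta)$ and when $d\ge\eta^4$. We have not closed the gap in between.

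## 4. Control of the spectral norm of a random matrix

For $n\times n$ matrices, Theorem 2.1 gives $n^{3/4}$. The resolvent provides better test functions.

**Theorem 4.1.** *Let $X\in\mathcal M_{p,n}$ be any random matrix, and let $\sigma(X)$ be computed for the spectral norm. Then*
$$\mathbb E\|X-\mathbb EX\|\le C\,\sigma(X)\sqrt{p+n}.$$

*Proof.* Let $m=p+n$, $Y=X-X'$ and
$$S=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}.$$
The map $Y\mapsto S$ is a linear isometry, so Lemma 1.3 applies to functions of $S$. The spectrum of $S$ is symmetric about $0$, and its largest element is $\|Y\|$. Set $K=22$ and $\tau=12K^2\sigma$.

**A smoothed edge.** We use a barrier similar to those of [BSS]. For a symmetric matrix $A$, let $\beta(A)$ be the unique $\beta>\lambda_{\max}(A)$ such that
$$\operatorname{Tr}\big[(\beta I_m-A)^{-2}\big]=\tau^{-2}.$$
The epigraph of $\beta$ is convex, because $M\mapsto\operatorname{Tr}M^{-2}$ is convex on positive definite matrices. Moreover, $\beta$ is monotone and $\beta(A+tI_m)=\beta(A)+t$, so it is $1$-Lipschitz for the spectral norm.

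Let $z=\mathbb E\beta(S)$. Since $z\ge\mathbb E\|Y\|$, it suffices to bound $z$. By Lemma 1.3 and Chebyshev's inequality, the event
$$\mathcal A=\{|\beta(S)-z|\le\tau/2\}$$
has probability at least $1/2$.

Every eigenvalue $\lambda$ of $S$ satisfies $\beta(S)-\lambda\ge\tau$. On $\mathcal A$, the ratio $(z-\lambda)/(\beta(S)-\lambda)$ therefore lies in $[\frac12,\frac32]$. The resolvents $Q_\pm=(zI_m\mp S)^{-1}$ are then positive definite. They have the same spectrum and satisfy
$$\frac2{3\tau}\le\|Q_\pm\|_F\le\frac2\tau.\tag{8}$$

**The two resolvents are close.** Given $g\in\mathbb R^m$, define
$$f_g(A)=\max_{|v|\le K/\tau}\big(2g^Tv-v^T(zI_m-A)v\big).$$
This function is convex and $(K/\tau)^2$-Lipschitz for the spectral norm. On $\mathcal A$, we have $f_g(\pm S)=g^TQ_\pm g$ as soon as $|Q_\pm g|\le K/\tau$.

Fix an outcome in $\mathcal A$ and take $g=G$. Let $\mathcal B$ be the event that one of the two conditions $|Q_\pm G|\le K/\tau$ fails. By (8) and Markov's inequality, $\mathbb P(\mathcal B)\le8/K^2$.

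Let $M=Q_+-Q_-$ and $\zeta=G^TMG$. Since $\operatorname{Tr}M=0$,
$$\mathbb E\zeta^2=2\|M\|_F^2,\qquad\mathbb E\zeta^4=3(\mathbb E\zeta^2)^2+48\operatorname{Tr}M^4\le15(\mathbb E\zeta^2)^2 .$$
By the Cauchy–Schwarz inequality, $\mathbb E[\zeta^2\mathbb 1_{\mathcal B}]\le\frac{\sqrt{120}}K\,\mathbb E\zeta^2\le\frac12\mathbb E\zeta^2$. Hence
$$\mathbb E_G\big[(f_G(S)-f_G(-S))^2\big]\ge\|M\|_F^2 .$$
Integrating over $\mathcal A$ and applying Lemma 1.3, we get
$$\mathbb E\big[\|M\|_F^2\mathbb 1_{\mathcal A}\big]\le8K^4\sigma^2/\tau^4.$$
As $\mathbb P(\mathcal A)\ge1/2$, some outcome in $\mathcal A$ satisfies
$$\|Q_+-Q_-\|_F\le\frac{4K^2\sigma}{\tau^2}=\frac1{3\tau}.\tag{9}$$

**Bound on $z$.** When $|\lambda|<z$, one of the numbers $z\pm\lambda$ is at least $z$, so
$$\frac1{z-\lambda}\le\frac1z+\Big|\frac1{z-\lambda}-\frac1{z+\lambda}\Big|.$$
Taking the $\ell_2$ norm over the eigenvalues of $S$ gives $\|Q_+\|_F\le\sqrt m/z+\|Q_+-Q_-\|_F$. With (8) and (9), this yields $z\le3\tau\sqrt m$. ∎

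**Remark 4.2 (On the hypothesis).** Concentration for the spectral norm is much weaker than for the Frobenius norm. Let $\Gamma\in\mathcal M_{n,n}$ be standard Gaussian, and let $\xi$ be an independent centered variable of variance $1$. By the Efron–Stein inequality, $X=(1+\xi/\sqrt n)\Gamma$ satisfies $\sigma(X)\le C$. Yet $\|X\|_F$ has a variance of order $n$, and $X$ need not have a third moment.

The theorem extends to an inequality of Chevet type in which the dimensions no longer appear.

**Corollary 4.3.** *For deterministic matrices $A\in\mathcal M_{p,p}$ and $B\in\mathcal M_{n,n}$,*
$$\mathbb E\|A(X-\mathbb EX)B\|\le C\,\sigma(X)\big(\|A\|_F\|B\|+\|A\|\,\|B\|_F\big).$$

*Proof.* We may assume that $\mathbb EX=0$ and, by polar decomposition, that $A,B$ are positive semidefinite of norm $1$. For $k\ge0$, let $\Pi_k$ and $\Pi_k'$ be their spectral projectors on $(2^{-k-1},2^{-k}]$, of ranks $p_k$ and $n_k$.

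The squared norm of a block matrix is at most the sum of the squared norms of its blocks. Each nonempty block $\Pi_kX\Pi'_l$ is a $p_k\times n_l$ matrix whose convex observable diameter is at most $\sigma$. In particular, its norm has variance at most $\sigma^2$. Theorem 4.1 then gives
$$\mathbb E\|AXB\|^2\le\sum_{k,l}4^{-k-l}\,\mathbb E\|\Pi_kX\Pi_l'\|^2\le C\sigma^2\sum_{k,l}4^{-k-l}(p_k+n_l)\le C\sigma^2\big(\|A\|_F^2+\|B\|_F^2\big).\quad∎$$

**Corollary 4.4 (Schatten norms).** *Let $p\le n$ and $1\le s\le\infty$. For the Schatten norm $\|\cdot\|_{S_s}$ on $\mathcal M_{p,n}$, the supremum of $\mathbb E\|X-\mathbb EX\|_{S_s}/\sigma(X)$ is of order $p^{1/\max(s,2)}\sqrt n$. Standard Gaussian matrices attain this order.*

*Proof.* For $s\ge2$, use Theorem 4.1 and $\|\cdot\|\le\|\cdot\|_{S_s}\le p^{1/s}\|\cdot\|$. For $s\le2$, use Theorem 2.1 with $d=pn$ and $\eta\le Cpn$. A standard Gaussian matrix has an expected norm of order $p^{1/s}\sqrt n$, and the Gaussian Poincaré inequality gives $\sigma\le\max(1,p^{1/s-1/2})$. ∎

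**Example 4.5 (Matrix product).** Fix $m$ and $q$. Let $X_1,\dots,X_m\in\mathcal M_{p,p}$ satisfy $(X_1,\dots,X_m)\propto\mathcal E_q(1)$ for the Frobenius norm, with $\|\mathbb EX_i\|\le O(\sqrt p)$. The product theorem of [LC] states that $X_1\cdots X_m\propto\mathcal E_q(\mu^{m-1})+\mathcal E_{q/m}(1)$ whenever $\mu\ge\max_i\max(1,\mathbb E\|X_i\|)$. Here the sum means that the two tail bounds are added.

For $q<2$, estimate (1) gives $\mu=O(p^{1/q})$. Theorem 4.1 gives $\mu=O(\sqrt p)$, and so
$$X_1\cdots X_m\propto\mathcal E_q\big(p^{\frac{m-1}2}\big)+\mathcal E_{q/m}(1).$$
The observable diameter of the product is that of the Gaussian case, for every $q>0$.

## 5. Control of the norm under Euclidean concentration

The fundamental examples of concentrated vectors are concentrated for a Euclidean norm. In that case, the phenomenon of Section 3 is limited to a logarithm.

**Theorem 5.1.** *Let $Z\in\mathbb R^d$, with $\sigma(Z)$ computed for the Euclidean norm. Let $\|\cdot\|'\le|\cdot|$ be a semi-norm, and let $w$ satisfy $\max(1,\mathbb E\|G\|')\le w\le\sqrt d$. Then*
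$$\mathbb E\|Z-\mathbb EZ\|'\le C\,\sigma(Z)\,w\sqrt{\log(ed/w^2)}.$$
*In particular, if $\|\cdot\|'$ has degree at most $\eta\le d$, the left-hand side is at most $C\sigma(Z)\sqrt{\eta\log(ed/\eta)}$.*

The test functions are distances to the sublevel sets of a smoothed norm, and we integrate over the level. Integrals of projections are used in [PZ] to express Gaussian widths. We need the following estimate, proved in Appendix B.

**Lemma 5.2.** *Let $\psi:\mathbb R^d\to\mathbb R$ be smooth, convex and even, with Laplacian at most $\delta$. For $\rho>0$ and $r>\psi(0)$, set*
$$\varphi_r(y)=\sqrt{\rho^2+\operatorname{dist}(y,\{\psi\le r\})^2}.$$
*This function is convex, even and $1$-Lipschitz, and its gradient is Lipschitz. Outside the Lebesgue-null set $\{\psi=r\}$,*
$$\|\nabla^2\varphi_r\|_F^2\le\rho^{-2}-\delta\,\partial_r\log\varphi_r .$$

*Proof of Theorem 5.1.* We may assume $\sigma=1$. Set $L=\log(ed/w^2)$, $s=\sqrt L$ and $\psi=P_s\|\cdot\|'$. This function is smooth, convex, even and $1$-Lipschitz. It dominates $\|\cdot\|'$, and $\psi(0)\le sw$. Every subgradient $v$ of the semi-norm satisfies $v^TG\le\|G\|'$, so integration by parts gives
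$$\Delta\psi(y)=\frac1s\,\mathbb E\big[G^T(\nabla\|\cdot\|')(y+sG)\big]\le\frac ws .$$

Let $W=Y+6G$ and $\rho=24w$. We apply the Gaussian Poincaré inequality, conditionally on $Y$, to each entry of $\nabla\varphi_r(W)$. With Lemmas 1.4 and 5.2, this gives
$$\begin{aligned}\mathbb E|\nabla\varphi_r(W)|^2&\le\mathbb E|\nabla P_6\varphi_r(Y)|^2+36\,\mathbb E\|\nabla^2\varphi_r(W)\|_F^2\\&\le\frac1{18}+\frac1{16}+\frac{36w}s\,\mathbb E\big[-\partial_r\log\varphi_r(W)\big].\end{aligned}$$

Let $\mu$ be a median of $\psi(W)$, and suppose that $\psi(0)<r<\mu-\rho$. With probability at least $1/2$, the vector $W$ is at distance at least $\rho$ from $\{\psi\le r\}$. In that case $|\nabla\varphi_r(W)|^2\ge1/2$. The left-hand side above is thus at least $1/4$, whence
$$\frac18\le\frac{36w}s\,\mathbb E\big[-\partial_r\log\varphi_r(W)\big].$$

The function $r\mapsto\varphi_r(W)$ is nonincreasing, with values in $[\rho,\sqrt{\rho^2+|W|^2}]$. Moreover $\mathbb E|W|^2\le38d$. Integrating in $r$ and using Jensen's inequality,
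$$\mu-\rho-\psi(0)\le\frac{144w}s\log\Big(1+\frac{38d}{\rho^2}\Big)\le144\,w\sqrt L .$$
Finally $\operatorname{Var}\psi(W)\le38$, so $\mathbb E\|Y\|'\le\mathbb E\psi(W)\le\mu+\sqrt{38}\le Cw\sqrt L$.

For the last assertion, take $w=\min(\sqrt{8\eta},\sqrt d)$. ∎

**Example 5.3 (The logarithm is needed).** This example is classical. Let $Z$ have independent entries with density $\frac12e^{-|x|}$, so that $Z\propto\mathcal E_1(1)$. Let $\|z\|'$ be $k^{-1/2}$ times the sum of the $k$ largest $|z_i|$. Then $\mathbb E\|G\|'$ is of order $\sqrt{k\log(ed/k)}$, while $\mathbb E\|Z\|'$ is of order $\sqrt k\log(ed/k)$. The bound of Theorem 5.1 is therefore attained, up to a constant, for every $1\le k\le d$.

## Conclusion

Nonlinear observations say much more about the size of a random vector than a union bound does. To bound a norm before applying a product theorem, one may distinguish three cases.

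1. For a Schatten norm, including the spectral norm, the Gaussian bound holds whatever the tails.
2. Under Euclidean concentration, it holds for every norm, up to the factor $\sqrt{\log(ed/\eta)}$.
3. In general, for $q\le2$, one must accept the bound $\eta^{\min(1,1/q)}$, even in dimension polynomial in $\eta$.

Two points remain open. The first is the exponent between $1/6$ and $1/4$ in Remark 3.6. The second is the best power of the logarithm in Theorem 5.1 when $Z\propto\mathcal E_q(1)$ with $1<q<2$.

## Appendix A. Proof of Lemma 3.2

Draw the $u_i$ independently with law $\mathcal N(0,I_n/n)$. By [DS, Theorem II.13], the matrix formed by $r$ given vectors $u_i$ has norm larger than $1+\sqrt{r/n}+t$ with probability at most $e^{-nt^2/2}$. There are at most $N^r=2^n$ such matrices. Taking $t=2$, we see that with probability tending to $1$ they all have norm at most $4$. In particular, $|u_i|\le4$.

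We then use the decomposition of [CRT]. Given $a\in\mathbb R^N$, sort its entries by decreasing modulus and split them into consecutive blocks $a^{(1)},a^{(2)},\dots$ of size $r$. The last block may be shorter. Since $|a^{(j+1)}|\le\|a^{(j)}\|_1/\sqrt r$,
$$\Big|\sum_ia_iu_i\Big|\le4\sum_j|a^{(j)}|\le4\Big(|a|+\frac{\|a\|_1}{\sqrt r}\Big),$$
which implies (3).

Conditionally on $G$, the variables $u_i^TG$ are independent with law $\mathcal N(0,|G|^2/n)$. Hence $r^{-1}\max_i(u_i^TG)^2\to2\log2>1$ in probability, under the joint law of the $u_i$ and $G$. By Fubini's theorem and Markov's inequality, the condition $\mathbb P_G(\max_i(u_i^TG)^2\ge r)\ge1/2$ also holds with probability tending to $1$. ∎

## Appendix B. Proof of Lemma 5.2

The set $\{\psi\le r\}$ is closed, convex and symmetric. Its boundary is $\{\psi=r\}$, which is therefore Lebesgue-null. Let $\pi$ be the projection of $y$ on this set, and let $u=\frac12|y-\pi|^2$. Then $\varphi_r=\sqrt{\rho^2+2u}$ is an increasing convex $1$-Lipschitz function of the distance. Its gradient $(y-\pi)/\varphi_r$ is Lipschitz, because $y\mapsto y-\pi$ is. When $\psi(y)<r$, both $\nabla^2\varphi_r$ and $\partial_r\varphi_r$ vanish.

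Suppose that $\psi(y)>r$. There is $\lambda>0$ such that
$$y=\pi+\lambda\nabla\psi(\pi),\qquad\psi(\pi)=r.$$
Set $a=\nabla\psi(\pi)\ne0$ and $J=I_d+\lambda\nabla^2\psi(\pi)\succeq I_d$. By the implicit function theorem, $(\pi,\lambda)$ is a smooth function of $(y,r)$. Differentiating the two equations gives
$$\nabla^2u=I_d-J^{-1}+\frac{J^{-1}aa^TJ^{-1}}{a^TJ^{-1}a},\qquad\partial_ru=-\lambda\,a^T\partial_r\pi=-\lambda .$$
Thus $0\preceq\nabla^2u\preceq I_d$ and $\operatorname{Tr}\nabla^2u\le1+\lambda\delta$. Moreover,
$$0\preceq\nabla^2\varphi_r=\frac{\nabla^2u}{\varphi_r}-\frac{\nabla u\nabla u^T}{\varphi_r^3}\preceq\frac{\nabla^2u}{\varphi_r}.$$
Since $\partial_r\log\varphi_r=-\lambda/\varphi_r^2$, we conclude that
$$\|\nabla^2\varphi_r\|_F^2\le\frac{1+\lambda\delta}{\varphi_r^2}\le\frac1{\rho^2}-\delta\,\partial_r\log\varphi_r .\qquad∎$$
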